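# Controllability functions of a given degree and the minimal time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the canonical system of order $n$ with $|u|\le1$, and its controllability functions $\Theta$ that satisfy $\dot\Theta\le-1$ and are defined by $P(x_1/\Theta,\dots,x_n/\Theta^n)=1$. Here $P\ge P(0)=0$ is a convex polynomial of degree at most $m$. We prove that the least possible worst-case ratio of $\Theta$ to the minimal time is $1+n^2/\ln^2m$, up to absolute constant factors. We also prove that if a continuous function $\Theta$, algebraic or not, is the exact time of motion under an admissible control $\sum a_kx_k/\Theta^k$, then the ratio is at least $cn^2$. This order is attained.

*Mathematics Subject Classification:* 93B52, 93D30, 41A17.

## 1. Introduction

Consider the problem of finding a positional control that brings the canonical system
$$\dot x=A_0x+b_0u,\quad\text{that is,}\quad \dot x_1=u,\quad \dot x_k=x_{k-1}\ \ (2\le k\le n),\qquad |u|\le1,\tag{1.1}$$
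to the origin in finite time. Let $T_*(x)$ be the minimal time from $x$. The time optimal control is discontinuous and is hard to compute for large $n$.

V. I. Korobov's method [1] replaces $T_*$ by a controllability function $\Theta$ that is smooth for $x\neq0$. If a control $u(x)$ gives $\dot\Theta\le-1$, the motion lasts at most $\Theta(x)$. If it gives $\dot\Theta=-1$, then $\Theta$ is the time of motion. We measure the loss against the optimum by
$$\rho(\Theta)=\sup_{x\ne0}\Theta(x)/T_*(x).$$

Korobov and Sklyar [2] found a controllability function equal to the time of motion. Choque-Rivero, Korobov and Skoryk [3] included it in a family of such functions. These are defined by the equation
$$P\left(x_1/\Theta,\dots,x_n/\Theta^n\right)=1\tag{1.2}$$
with a quadratic form $P$, and the corresponding controls are
$$u(x)=\sum_{k=1}^n a_kx_k/\Theta^k(x).\tag{1.3}$$
Related constructions appear in [4, 5], and the connection with homogeneous norms in [6]. The result closest to ours is due to Ovseevich [7]. For a fixed system, he obtained a feedback of this kind whose time of motion has the same order of magnitude as the minimal time. We know of no earlier sharp estimate of the ratio in terms of $n$ or of the degree of $P$.

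We ask how much the construction of [3] can be improved by changing (1.2) or (1.3), and we obtain two answers.

First, keep the control (1.3) and the equality $\dot\Theta=-1$, but allow any continuous $\Theta$. Then $\rho(\Theta)\ge cn^2$ (Theorem 3.2). The family of [3] contains a function with $\rho\le1+n(n+1)/4$, so only a constant factor can be gained.

Second, allow any admissible control continuous for $x\ne0$, require only $\dot\Theta\le-1$, and let $P\ge P(0)=0$ in (1.2) be convex of degree at most $m$. The best ratio $\rho_{n,m}$ then satisfies
$$c\left(1+\frac{n^2}{\ln^2m}\right)\le\rho_{n,m}\le C\left(1+\frac{n^2}{\ln^2m}\right)\qquad(n\ge1,\ m\ge2)\tag{1.4}$$
(Theorem 4.1). Moreover, for each fixed ratio greater than one, a degree exponential in $n$ is necessary and sufficient. In this second setting $\Theta$ is the guaranteed time, and the actual motion may be shorter.

Degree lower bounds for Lyapunov functions are known for specially constructed switched systems [8] and nonlinear vector fields [9]. They concern the existence of a certificate. For (1.1) a quadratic certificate exists, and the degree governs its quality. Approximation of general norms by polynomials, without dynamics, is studied in [10]. Our construction borrows the passage to conjugate convex Lyapunov functions from [11], and polynomial approximation with an error vanishing at the equilibrium from [12].

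Section 2 contains auxiliary lemmas, Section 3 the lower bounds, and Section 4 the synthesis.

## 2. Preliminary results

The letters $c,C$ denote positive absolute constants. Put
$$N=\operatorname{diag}(1,\dots,n),\qquad B=A_0+N,\qquad \nu=n(n+1)/2 .$$
We identify $p\in\mathbb R^n$ with the polynomial
$$p(s)=(p,e^{-A_0s}b_0)=\sum_{k=1}^np_k\frac{(-s)^{k-1}}{(k-1)!}.$$
Then $(p,b_0)=p(0)$, $Np=(sp)'$ and $B^*p=((s-1)p)'$.

A control $u(s)$ takes $x$ to the origin at time $T$ exactly when $(p,x)=-\int_0^Tpu\,ds$ for all $p$. Hence $R_T=\{T_*\le T\}$ is a symmetric convex body, and
$$\max_{x\in R_T}(p,x)=\int_0^T|p|\,ds.\tag{2.1}$$
Also $T_*(\theta^Nx)=\theta\,T_*(x)$ for $\theta>0$.

Call a polynomial $P$ *regular* if it is convex, $P\ge P(0)=0$, the set $K=\{P\le1\}$ is bounded, and $(\nabla P(y),Ny)>0$ whenever $P(y)=1$. For quadratic forms these are the positivity conditions of [3].

For regular $P$ and $x\ne0$, the function $\theta\mapsto P(\theta^{-N}x)$ crosses the level 1, and its derivative is negative at each crossing. So (1.2) has a unique positive root $\Theta(x)$, which is analytic for $x\ne0$. We set $\Theta(0)=0$. Differentiating (1.2) along (1.1), with $y=\Theta^{-N}x$, gives
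$$\dot\Theta+1=\frac{(\nabla P(y),By+b_0u)}{(\nabla P(y),Ny)}.\tag{2.2}$$

We call $\Theta$ a *controllability function of degree $m$* if $P$ is regular, $\deg P\le m$, and $\dot\Theta\le-1$ under some control $|u(x)|\le1$ that is continuous for $x\ne0$. In this case $\Theta\ge T_*$. Let $\rho_{n,m}$ be the infimum of $\rho(\Theta)$ over all such functions. By homogeneity,
$$\Theta\ge T_*\iff K\subset R_1,\qquad\qquad \rho(\Theta)\le1/T\iff R_T\subset K.\tag{2.3}$$

We use three classical inequalities [13, 14]. In the first two, $f$ is a polynomial of degree at most $m$.

- Markov: $\max_{[0,1]}|f'|\le2m^2\max_{[0,1]}|f|$.
- Chebyshev: $|f(t)|\le\cosh(m\operatorname{arcosh}|t|)\max_{[-1,1]}|f|$ for $|t|\ge1$.
- Bernstein: a finite sum $v(\tau)=\sum c_le^{i\omega_l\tau}$ with $\omega_l\in[-\Omega,\Omega]$ satisfies $\sup_{\mathbb R}|v'|\le\Omega\sup_{\mathbb R}|v|$.

For $0<T\le1$ put
$$r=\left\lfloor (n-2)\sqrt T/2\right\rfloor,\qquad\text{so that}\qquad 2r\le n\sqrt T\le2r+4.\tag{2.4}$$

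**Lemma 2.1.** *Let $r\ge3$ and $\sigma=T/(8r)$. There is a polynomial $q$ of degree at most $n-2$ such that*
$$0\le q\le1\ \text{ on }[0,1],\qquad q\ge\tfrac12\ \text{ on }[0,\sigma],\qquad\int_T^1sq\,ds\le4^{-r}T^2.$$

**Proof.** Let $l=\lceil2/\sqrt T\rceil$. The Fejér kernel
$$f(\sin^2\alpha)=\left(\frac{\sin l\alpha}{l\sin\alpha}\right)^2$$
defines a polynomial $f$ of degree $l-1\le2/\sqrt T$. It satisfies $f(0)=1$ and $0\le f(s)\le\min\{1,T/(4s)\}$ on $(0,1]$. Markov's inequality for $f-\frac12$ gives $|f'|\le4/T$. The polynomial $q=f^r$ has degree at most $n-2$ and satisfies $|q'|\le4r/T$ and $q\le(T/4s)^r$. The claims follow. ∎

Define symmetric matrices $X_i$, $0\le i<n$, by
$$(X_ip,p)=\int_0^1(1-s)^{2i+1}(p^{(i)})^2ds.$$
We have $(Np)^{(i)}=sp^{(i+1)}+(i+1)p^{(i)}$. The same formula holds for $B^*p$ with $s-1$ in place of $s$. Integration by parts therefore gives
$$2(X_ip,B^*p)=p^{(i)}(0)^2,\qquad2(X_ip,Np)=(2i+1)\int_0^1(1-s)^{2i}(p^{(i)})^2ds.\tag{2.5}$$

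The next lemma is an $L^2$ inequality of Markov type, in the form that we need.

**Lemma 2.2.** *Let $\|p\|^2$ be either $(X_0p,p)$ or $\int_0^1p^2ds$. For $\deg p<n$,*
$$\|p^{(i)}\|\le\frac{(8\nu)^i}{i!}\|p\|,\qquad p(0)^2\le2\nu(X_0p,p).$$

**Proof.** In the basis of orthonormal polynomials, $N$ and $B^*$ are triangular with diagonal $1,\dots,n$. Their symmetric parts are nonnegative. For the first norm this follows from (2.5). For the second it follows from
$$2\int_0^1 p\,Np=\int_0^1 p^2+p(1)^2,\qquad 2\int_0^1 p\,B^*p=\int_0^1 p^2+p(0)^2.$$
Hence their entries in position $(k,l)$ have modulus at most $2\sqrt{kl}$.

Thus $d/ds=N-B^*$ is strictly triangular, with entries of modulus at most $4\sqrt{kl}$. For $i\ge1$, the entries of its $i$-th power are bounded by
$$4^i\sqrt{kl}\sum_{k_1<\dots<k_{i-1}}k_1\cdots k_{i-1}\le4^i\sqrt{kl}\,\frac{\nu^{i-1}}{(i-1)!}.$$
The Hilbert–Schmidt norm of this power is at most $(4\nu)^i/(i-1)!\le(8\nu)^i/i!$.

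Finally, the nonnegative form $p(0)^2=2(X_0p,B^*p)$ has trace $2\nu$ with respect to the first norm. ∎

The function in the following lemma is that of [2]. It belongs to the family of [3].

**Lemma 2.3.** *The form $P(y)=\frac\nu2(X_0^{-1}y,y)$ is regular. The control (1.3) with $a=-\frac12X_0^{-1}b_0$ satisfies $|u|\le1$ and gives $\dot\Theta=-1$. Moreover, $\rho(\Theta)\le1+\nu/2$.*

**Proof.** Put $p=X_0^{-1}y$, so that $u=-p(0)/2$. Regularity and $\dot\Theta=-1$ follow from (2.5) and (2.2). Lemma 2.2 gives $u^2\le P(y)=1$.

The support function of $K$ is $\sqrt{2(X_0p,p)/\nu}$. By the Cauchy–Schwarz inequality, it is at least $\int_0^T|p|$ when $-\ln(1-T)=2/\nu$. For this $T$ we have $1/T\le1+\nu/2$. ∎

Put $\gamma_i=i!\,(32\nu)^{-i}$ and $b_i=\gamma_iA_0^ib_0$, so that $b_n=0$. With each $p$ associate the vector $\xi=(\xi_0,\dots,\xi_{n-1})$, where $\xi_i=(p,b_i)$. Then
$$p(s)=\sum_{i<n}\xi_i\frac{(-32\nu s)^i}{(i!)^2},\qquad Nb_i=(i+1)b_i,\qquad A_0b_i=\frac{32\nu}{i+1}\,b_{i+1}.\tag{2.6}$$

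**Lemma 2.4.** *Let $X=X_0-\sum_{i\ge1}\gamma_i^2X_i$ and $Y=NX+XN$. Then*
$$BX+XB^*=b_0b_0^*-\sum_{i\ge1}b_ib_i^*,\qquad|\xi|^2\le3\nu(Xp,p)\le4\nu(Yp,p).\tag{2.7}$$
*In particular, $X$ and $Y$ are positive definite, and the Gram matrix $G=\nu^{-1}\big((X^{-1}b_i,b_l)\big)_{i,l<n}$ has norm at most 3.*

**Proof.** The identity follows from (2.5). By Lemma 2.2, $\gamma_i\|p^{(i)}\|\le4^{-i}\|p\|$ in both norms. Hence $\frac{14}{15}X_0\le X\le X_0$ and $|\xi|^2\le\frac{32}{15}\nu(X_0p,p)$.

Since $\sum_{i\ge1}(2i+1)16^{-i}<\frac14$, formula (2.5) also gives
$$(Yp,p)\ge\tfrac34\int_0^1p^2\ge\tfrac34(Xp,p).$$
The bound on $G$ is equivalent to $\sum b_ib_i^*\le3\nu X$. ∎

**Lemma 2.5.** *Let $\Lambda\ge\max\{j,2\}$. Let $\Xi$ be an even function on $\mathbb R^j$ with $\Lambda$-Lipschitz gradient, equal to a quadratic form for $|\zeta|\le1/\Lambda$. Put $\Xi_\delta(\zeta)=\mathbb E\,\Xi(\zeta+\delta Z)$, where $Z$ is a standard Gaussian vector and $\delta=1/(8\Lambda^4)$.*

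*Then there is an even polynomial $Q$ of degree at most $700\Lambda^{10}$ such that $Q(0)=0$, the function $\Xi_\delta-Q$ is convex on $\mathbb R^j$, and*
$$|\nabla Q(\zeta)-\nabla\Xi(\zeta)|\le|\zeta|/\Lambda\qquad\text{for }|\zeta|\le\Lambda.$$

**Proof.** Everywhere $|\nabla\Xi_\delta-\nabla\Xi|\le\Lambda\delta\sqrt j$. For $|\zeta|\le1/(2\Lambda)$,
$$\|D^2\Xi_\delta-D^2\Xi\|\le2\Lambda\,\mathbb P\{\delta|Z|\ge1/(2\Lambda)\}\le4\Lambda^2\delta\sqrt j.$$
Both gradients vanish at zero. Together these facts give $|\nabla\Xi_\delta-\nabla\Xi|\le|\zeta|/(2\Lambda)$ for all $\zeta$.

Let $l$ be the least even integer with $l\ge4e\Lambda^2/\delta^2$, so that $l+2\le700\Lambda^{10}$. The $l$-th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{l!}$. Moving $l$ derivatives onto the Gaussian density, we get
$$|\partial_w^l\partial_v^2\Xi_\delta|\le\Lambda\delta^{-l}\sqrt{l!}$$
for all unit vectors $v,w$. So the Taylor polynomial $Q_0$ of $\Xi_\delta-\Xi_\delta(0)$ of order $l+1$ at zero satisfies
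$$\|D^2(\Xi_\delta-Q_0)(\zeta)\|\le\mu|\zeta|^l,\qquad\mu=\Lambda\delta^{-l}/\sqrt{l!}.$$

Put $Q=Q_0-\mu|\zeta|^{l+2}/(l+2)$. The Hessian of the subtracted term is at least $\mu|\zeta|^lI$, so $\Xi_\delta-Q$ is convex. Since $l!\ge(l/e)^l$, for $|\zeta|\le\Lambda$ we have
$$|\nabla(\Xi_\delta-Q)|\le2\mu\Lambda^l|\zeta|\le2\Lambda\,2^{-l}|\zeta|\le|\zeta|/(2\Lambda).\qquad∎$$

## 3. Lower bounds for the canonical system

The body $R_T$ has a corner at the point corresponding to a constant control. Near this corner, its boundary is exponentially close to that of $R_1$. A level surface of a convex polynomial can pass between the two only if the degree is large.

**Theorem 3.1.** *Let $P\ge0$ be a polynomial of degree at most $m$, $m\ge2$, such that $(\nabla P(y),y)\ge1$ whenever $P(y)=1$. If $0<T\le1$ and $R_T\subset\{P\le1\}\subset R_1$, then $n\sqrt T\le C\ln m$.*

The gradient condition holds for every convex $P$ with $P(0)=0$. By Euler's identity, it also holds for every positive definite form, convex or not.

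**Proof.** By (2.4) it suffices to show $r\le C\ln m$, and we may assume $r\ge3$. With $q$ from Lemma 2.1, put
$$p_1=q\Big/\!\int_0^Tq,\qquad p_2=sq\Big/\!\int_0^Tsq,\qquad\eta=16r\,2^{-r}.$$
The denominators are at least $\sigma/2$ and $\sigma^2/4$, so $\int_T^1p_i\le\eta^2$. By (2.1),
$$(p_i,y)\le1+\eta^2\qquad\text{on }K=\{P\le1\},\quad i=1,2.\tag{3.1}$$
We have $p_2=sp_1/\bar s$ for some $\bar s\in(0,T]$, and $p_1\ge1/(2T)$ on $[0,\sigma]$. Therefore
$$\Delta:=\int_0^T|p_1-p_2|\ge\frac1{2T^2}\int_0^\sigma|s-\bar s|\,ds\ge\frac1{512r^2}.\tag{3.2}$$

We claim that $\Delta\le260m^4\eta$. Since $\Delta\le2$, we may assume $\eta\le1/(10m^2)$.

Let $\|\cdot\|$ be the norm with unit ball $R_T$, and let $R'=(1+m^{-2})R_T$. Chebyshev's inequality on lines through the origin gives $|P|\le\cosh\sqrt2<3$ on $R'$.

Let $y\in R'$, $\|v\|\le1$ and $\deg f\le m$. Markov's inequality on the two segments from $y$ to $\pm v$ gives $|Df(y)v|\le2m^2\max_{R'}|f|$. Applying this twice, we obtain
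$$\|DP\|\le6m^2,\qquad\|D^2P\|\le12m^4\qquad\text{on }R'.$$

Take $x^0,v\in R_T$ with $(p,x^0)=\int_0^Tp$ for all $p$, and with $(p_1-p_2,v)=\Delta$. By (3.1), there is a point $y^0=\lambda x^0$ with $1\le\lambda\le1+\eta^2$ and $P(y^0)=1$.

Choose $\mu$ so that $v'=v-\mu y^0$ is orthogonal to $\nabla P(y^0)$. The gradient condition gives $|\mu|\le6m^2$, whence $\|v'\|\le13m^2$. Also $(p_1-p_2,v')=\Delta$, because $(p_1,y^0)=(p_2,y^0)$. Put
$$y^\pm=(1-\eta^2)y^0\pm tv',\qquad t=\eta/(65m^4).$$
Then $\|y^\pm-y^0\|\le2\eta/(5m^2)$ and $y^\pm\in R'$. Taylor's formula gives
$$P(y^\pm)\le1-\eta^2+6m^4\|y^\pm-y^0\|^2\le1.$$
Applying (3.1) to $y^\pm$, we get $t|(p_i,v')|\le2\eta^2$. Hence $\Delta\le4\eta^2/t=260m^4\eta$, as claimed.

Together with (3.2), this gives $2^r\le2^{22}r^3m^4$. Thus $r\le C\ln m$. ∎

We now drop equation (1.2) and keep only the control (1.3).

**Theorem 3.2.** *Let $\Theta$ be continuous on $\mathbb R^n$, positive for $x\ne0$, with $\Theta(0)=0$. Suppose that the control (1.3) satisfies $|u|\le1$. Suppose also that from every $x\ne0$ there starts a closed-loop trajectory with $\Theta(x(t))=\Theta(x)-t$ for $0\le t\le\Theta(x)$. Then $\rho(\Theta)\ge cn^2$.*

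**Proof.** Clearly $\Theta\ge T_*$. Assume $\rho(\Theta)<\infty$ and put $T=1/\rho(\Theta)$. By (2.4) it suffices to bound $r$. We may assume $r\ge3$, so that $\nu T\ge2r^2>1$.

*Step 1: the control is a trigonometric sum.* Let $\Theta(x)=1$, $\tau=-\ln(1-t)$ and $y(\tau)=(1-t)^{-N}x(t)$. Then
$$y'=My,\qquad M=B+b_0a^*,\qquad T\le T_*(y(\tau))\le1.$$
Every ray meets the set $\{\Theta=1\}$. So every nonzero solution of $y'=My$ is bounded, and bounded away from zero, for $\tau\ge0$. Hence $M$ is diagonalizable with purely imaginary eigenvalues $i\omega_l$. (For quadratic $P$, the imaginary spectrum was noted in [3].)

If $0\ne x\in R_T$, then $\Theta(x)\le1$, so $\Theta(\lambda x)=1$ for some $\lambda\ge1$. Put $v_x(\tau)=(a,e^{M\tau}x)$. By linearity, $|v_x|\le1$ for $\tau\ge0$, and the control
$$u_x(t)=v_x(-\ln(1-t))$$
takes $x$ to the origin at time 1. By almost periodicity, $|v_x|\le1$ on all of $\mathbb R$. Setting $\tau=0$ and using (2.1), we also get $\int_0^T|a(s)|\,ds\le1$.

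*Step 2: $\Omega:=\max|\omega_l|\le3\nu$.* Put $g(\tau)=(a,e^{-B\tau}b_0)$. Then $g(\tau)=(1-s)a(s)$ with $s=1-e^{-\tau}$, so $\int_0^{1/\nu}|g|\,d\tau\le1$.

Let a hat denote the Laplace transform. The identity $\det(zI+M)=(1+\hat g(z))\det(zI+B)$ reads
$$\prod_{\omega_l>0}\left(1+\frac{\omega_l^2}{z^2}\right)=(1+\hat g(z))\prod_{k=1}^n\left(1+\frac kz\right).$$
Write the left product as $1+\hat g_1$ and the right product as $1+\hat g_2$. Then $g_1,g_2$ are polynomials with nonnegative coefficients, and
$$g_1(\tau)\ge\Omega^2\tau,\qquad\int_0^\tau g_2\le e^{\nu\tau}-1,\qquad g_1=g+g_2+g*g_2.$$
Integrating the last equality over $[0,1/\nu]$ gives $\Omega^2/(2\nu^2)\le2e-1$. Hence $\Omega\le3\nu$.

*Step 3: the control cannot switch fast enough.* Let $q,\sigma$ be as in Lemma 2.1. Since $\sigma\le1/24$, Bernstein's inequality gives $|\dot u_x|\le4\nu$ on $[0,\sigma]$.

Put $p=(s-\sigma/2)q$, and choose $x\in R_T$ with $-(p,x)=\int_0^T|p|$. Then $\int_0^1pu_x=\int_0^T|p|$, so
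$$\int_0^T(|p|-pu_x)\,ds=\int_T^1pu_x\,ds\le4^{-r}T^2.\tag{3.3}$$
The left integrand is nonnegative.

Let $\ell=1/(8\nu)$, and note that $\ell\le\sigma/2$. If $u_x(\sigma/2)\le0$, then $u_x\le\frac12$ on $[\sigma/2,\sigma/2+\ell]$. Otherwise $u_x\ge-\frac12$ on $[\sigma/2-\ell,\sigma/2]$. On the corresponding interval, the left integrand of (3.3) is at least $|s-\sigma/2|/4$. Hence $\ell^2/8\le4^{-r}T^2$, that is,
$$4^r\le512(\nu T)^2\le512(2r+4)^4.$$
So $r\le C$. ∎

For some functions of high degree, the equality $\dot\Theta=-1$ itself forces the control to be of the form (1.3).

**Corollary 3.3.** *Let $\Theta$ be defined by (1.2), where $P$ is a positive definite form of any degree, $(\nabla P,Ny)>0$ for $y\ne0$, and $\partial_1P$ is irreducible over $\mathbb R$. If some control $|u(x)|\le1$ gives $\dot\Theta=-1$ at all $x\ne0$, then $\rho(\Theta)\ge cn^2$.*

**Proof.** By (2.2) and homogeneity, $(\nabla P,By)$ vanishes at all real zeros of $\partial_1P$. The form $\partial_1P$ has odd degree, so it changes sign. An irreducible real polynomial that changes sign divides every polynomial vanishing on its real zeros [15, Theorem 4.5.1]. Hence $(\nabla P,By)=-(a,y)\,\partial_1P$ for some $a$.

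It follows that $u=(a,y)$ on a dense subset of $\{P=1\}$. So the control (1.3) satisfies $|u|\le1$ and gives $\dot\Theta=-1$. Theorem 3.2 applies. ∎

## 4. Synthesis of bounded controls attaining the lower bound

Let $\operatorname{sat}v$ denote the point of $[-1,1]$ nearest to $v$. We construct $P$ as a quadratic form plus a polynomial in only $j$ linear functionals. This keeps the degree independent of $n$.

**Lemma 4.1.** *Let $0<T<S<1$, $L=-\ln(1-S)$, $1\le j\le n$ and $0<\beta\le\frac14$. Assume that*

*(a) $j\le1/\beta$, $\ \beta\le\nu L$, and $\exp(12\sqrt{\nu L})\le1/\beta$;*

*(b) $4\beta\int_0^T|f|\le\int_T^S|f|$ for all polynomials $f$ of degree less than $j$;*

*(c) $\sum_{j\le i<n}i\,(32\nu S)^i/(i!)^2\le\beta^3$.*

*Then there is a regular polynomial $P$ of degree at most $\beta^{-205}$ such that $R_T\subset\{P\le1\}$ and the control*
$$u(x)=-\operatorname{sat}\big(2L\,\partial_1P(y)\big),\qquad y=\Theta(x)^{-N}x,\tag{4.1}$$
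*gives $\dot\Theta\le-1$.*

**Proof.** Put $\varepsilon=\beta^3$. We have $S\le L$, and (a) implies $72\nu L\le1/\beta$.

Let $\bar p$ be the part of the polynomial $p$ of degree less than $j$, and let $\bar\xi=(\xi_0,\dots,\xi_{j-1})$. Since $\sum t^i/(i!)^2\le e^{2\sqrt t}$, formula (2.6) and conditions (a), (c) give
$$|\bar p(s)|\le\beta^{-1}|\bar\xi|,\qquad|p(s)-\bar p(s)|\le\varepsilon|\xi|\qquad(0\le s\le S).\tag{4.2}$$

*Step 1: a convex function.* Let $\varphi$ be the function with $\varphi(0)=0$ and $\varphi'=\operatorname{sat}$. Let $\psi(v)=v\operatorname{sat}v=\min\{|v|,v^2\}$. Then
$$|v|-\tfrac12\le\varphi(v)\le\psi(v),\qquad(\varphi')^2\le2\varphi.$$
Put $w(s)=1-\beta-\beta s/S$ and $g=(1-s)\bar p$. Define
$$\Psi(p)=\int_0^S\frac{w\,\varphi(g)}{1-s}\,ds,\qquad U(y)=\max_p\left[(p,y)-\frac\varepsilon2(Xp,p)-\Psi(p)\right].$$
The function $U$ is even, convex and $C^1$, with $U(0)=0$. The maximizer is $p=\nabla U(y)$, and it is determined by
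$$y=\varepsilon Xp+\kappa,\qquad\kappa=\nabla\Psi(p).\tag{4.3}$$
Here $(\kappa,f)=\int_0^Sw\,\varphi'(g)\bar f\,ds$ for every $f$.

Convexity gives $(\kappa,p)\ge\Psi(p)$, so $U(y)\ge\frac\varepsilon2(Xp,p)$. Hence $\mathcal D=\{U\le3L\}$ is compact, and by (2.7),
$$|\xi|^2\le18\nu L/\varepsilon\le\beta^{-4}\qquad\text{on }\mathcal D.\tag{4.4}$$

On $[0,S]$ we have $w\ge1-2\beta\ge\frac12$. Condition (b), together with (4.2) and (2.7), shows that for every $p$
$$\int_0^T|\bar p|\le\int_0^Sw|\bar p|\le\Psi(p)+\frac L2,$$
$$\int_0^T|p-\bar p|\le\varepsilon L\sqrt{3\nu(Xp,p)}\le\frac\varepsilon2(Xp,p)+\frac L2.$$
By (2.1), it follows that
$$U\le L\qquad\text{on }R_T.\tag{4.5}$$

*Step 2: two inequalities.* We show that for $y\in\mathcal D$ and $p=\nabla U(y)$,
$$(p,By)\le\psi(\xi_0)-\frac\varepsilon4|\xi|^2,\qquad(p,Ny)\ge\frac\varepsilon2(Yp,p).\tag{4.6}$$

We have $\overline{B^*p}=-g'-p^{(j)}(0)s^{j-1}/(j-1)!$, where the last term is absent if $j=n$. Put $J=S^{-1}\int_0^S\varphi(g)\,ds$. In $(\kappa,B^*p)$, integrate the first term by parts. Estimate the second by (c), the Cauchy–Schwarz inequality and $(\varphi')^2\le2\varphi$. This gives
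$$(\kappa,B^*p)\le(1-\beta)\varphi(\xi_0)-\beta J+\beta^3|\xi|\sqrt{2J}\le(1-\beta)\psi(\xi_0)+\tfrac12\beta^5|\xi|^2.$$
By (2.7), $\varepsilon(Xp,B^*p)=\varepsilon\xi_0^2-\frac\varepsilon2|\xi|^2$. By (4.4), $\varepsilon\xi_0^2\le\beta\psi(\xi_0)$. Adding these estimates and using (4.3), we obtain the first inequality of (4.6).

Next, $\overline{Np}=g/(1-s)^2+sg'/(1-s)$. Integration by parts gives
$$(\kappa,Np)=\int_0^S\frac{w\,(\psi(g)-\varphi(g))}{(1-s)^2}\,ds+\frac{S\,w(S)\varphi(g(S))}{1-S}-\int_0^S\frac{s\,w'\varphi(g)}{1-s}\,ds\ge0.$$
This proves the second inequality.

*Step 3: reduction to $j$ variables.* The function $\Psi$ depends only on $\bar\xi$. Put $\chi=\nu\nabla_{\bar\xi}\Psi$, so that $\kappa=\nu^{-1}\sum_{i<j}\chi_ib_i$.

By (4.2), the map $\bar\xi\mapsto\chi$ has Lipschitz constant at most $\nu L\beta^{-2}\le\beta^{-3}$. It vanishes at zero, so $|\chi|\le\beta^{-3}|\xi|$. Since it is the gradient of a convex function, its increments satisfy the standard inequality
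$$(\Delta\bar\xi,\Delta\chi)\ge\beta^3|\Delta\chi|^2.$$

Define a surjective linear map $y\mapsto\zeta\in\mathbb R^j$ by $\zeta_i=(X^{-1}b_i,y)$, $i<j$. By (4.3),
$$\zeta=\varepsilon\bar\xi+\bar G\chi,$$
where $\bar G$ is the leading $j\times j$ block of $G$, so $0\le\bar G\le3I$. Taking the scalar product of $\Delta\zeta$ with $\Delta\chi$ gives $|\Delta\chi|\le\beta^{-6}|\Delta\zeta|$. In particular, $\chi$ is a function of $\zeta$. We also obtain
$$|\bar\xi|\le\beta^{-10}|\zeta|,\qquad|\zeta|\le\beta^{-4}|\xi|.\tag{4.7}$$

Put $U_0(y)=(X^{-1}y,y)/(2\varepsilon)$. Since $\nabla(U_0-U)=\varepsilon^{-1}X^{-1}\kappa$, we can write
$$U(y)=U_0(y)-\nu^{-1}\Xi(\zeta),\qquad\nabla\Xi=\chi/\varepsilon.$$
The function $\Xi$ is even, and its gradient is $\beta^{-9}$-Lipschitz.

If $|\zeta|\le\beta^{-11}$, then $|g|\le1$ on $[0,S]$ by (4.2) and (4.7). In this range $\chi=W\bar\xi$ with a fixed matrix $W\ge0$, and $\zeta=(\varepsilon I+\bar GW)\bar\xi$. The last matrix is invertible, because $\bar GW$ has nonnegative spectrum. So $\Xi$ is a quadratic form for $|\zeta|\le\beta^{-11}$.

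*Step 4: the polynomial.* Apply Lemma 2.5 with $\Lambda=\beta^{-20}$, and put
$$\tilde U=U_0-\nu^{-1}Q(\zeta),\qquad P=\tilde U/(2L).$$
Then $\deg P\le700\beta^{-200}\le\beta^{-205}$.

Up to an additive constant, $U_0-\nu^{-1}\Xi_\delta(\zeta)$ is an average of translates of $U$. It is therefore convex, and so is $P$. Since $P$ is even and $P(0)=0$, we have $P\ge0$.

On $\mathcal D$ we have $|\zeta|\le\beta^{-6}$, by (4.4) and (4.7). Hence $|\tilde U-U|\le\beta^8/\nu<L$ there. By (4.5), $P<1$ on $R_T$, while $P>1$ on the boundary of $\mathcal D$. Consequently
$$R_T\subset\{P\le1\}\subset\mathcal D.$$

*Step 5: the errors of approximation.* Let $P(y)=1$, so that $p=\nabla U(y)\ne0$. Write $\nabla\tilde U(y)=p+z$. By Lemma 2.5 and (4.7),
$$z=\nu^{-1}X^{-1}h,\qquad h=\sum_{i<j}d_ib_i,\qquad|d|\le\beta^{16}|\xi|.$$
Put $\eta_i=(z,b_i)$ for $i<n$. Since $\|G\|\le3$, we have $|\eta|\le3|d|$.

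By (4.3) and (2.7),
$$(z,By)=\varepsilon\Big[\eta_0\xi_0-\sum_{i\ge1}\eta_i\xi_i-\nu^{-1}(Bh,p)\Big]+(z,B\kappa).$$
By (2.6), the matrix of $B$ in the basis $(b_i)$ has norm at most $33\nu$. Therefore
$$|(z,By)|\le(36\varepsilon+99\beta^{-3})|d||\xi|\le100\beta^{13}|\xi|^2.$$
Also $|\psi(\xi_0+\eta_0)-\psi(\xi_0)|\le12|d||\xi|$, because $|\psi'(v)|\le2|v|$. The sum of these two errors is less than $\frac\varepsilon4|\xi|^2$. So for the control (4.1), inequality (4.6) gives
$$(\nabla\tilde U,By+b_0u)=(p+z,By)-\psi(\xi_0+\eta_0)\le0.\tag{4.8}$$

Similarly,
$$(z,Ny)=\varepsilon\big[(Yz,p)-\nu^{-1}(Nh,p)\big]+(z,N\kappa).$$
The vectors $h$ and $\kappa$ involve only the $b_i$ with $i<j$. Hence
$$(Yz,z)=\frac2\nu(Nh,z)\le\frac{6j|d|^2}\nu,\qquad|(Nh,p)|\le j|d||\xi|,\qquad|(z,N\kappa)|\le\frac{3j|d||\xi|}{\nu\beta^3}.$$
Now use the Cauchy–Schwarz inequality for $Y$, together with $|\xi|^2\le4\nu(Yp,p)$ and $j\le1/\beta$. We obtain
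$$|(z,Ny)|\le13\beta^{12}(Yp,p)<\frac\varepsilon2(Yp,p).$$
By (4.6), $(\nabla P,Ny)>0$. Thus $P$ is regular, and (2.2) and (4.8) give $\dot\Theta\le-1$. ∎

**Theorem 4.1.**

*(i) The estimates (1.4) hold for all $n\ge1$ and $m\ge2$.*

*(ii) For $\rho>1$, let $m_n(\rho)$ be the least degree of a regular polynomial that defines a controllability function with $\dot\Theta\le-1$ and $\rho(\Theta)\le\rho$. Then*
$$\exp(cn/\sqrt\rho\,)\le m_n(\rho)\le\exp(C_\rho n),$$
*where $C_\rho$ depends only on $\rho$.*

**Proof.** Both lower bounds follow from (2.3), Theorem 3.1 and the inequality $\rho(\Theta)\ge1$.

For the upper bounds, we first examine condition (b). Expand $f$, $\deg f<j$, in the Legendre polynomials of the interval $[T,S]$. The $i$-th polynomial is bounded by 1 on $[T,S]$ and by $\lambda^i$ on $[0,T]$, where $\lambda=2(S+T)/(S-T)$. Hence
$$\int_0^T|f|\le\frac{T\,j^2\lambda^{j-1}}{S-T}\int_T^S|f|\le\frac{(4\lambda)^j}{16}\int_T^S|f|.$$
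So (b) holds whenever $\beta\le(4\lambda)^{-j}$.

(i) Let $j=\min\{n,\lfloor\ln m/(205\ln24)\rfloor\}$. If $j<5$, then $n$ or $m$ is bounded by an absolute constant, and Lemma 2.3 suffices.

If $j\ge5$, take
$$T=10^{-8}j^2/\nu,\qquad S=2T,\qquad\beta=24^{-j}.$$
Condition (a) follows from $2T\le L\le3T$. Condition (b) holds because $\lambda=6$. Since $i\le2^i$ and $i!\ge(i/e)^i$, the sum in (c) is at most
$$\sum_{i\ge j}(128e^2\cdot10^{-8})^i\le2\cdot10^{-5j}\le\beta^3.$$
Lemma 4.1 gives a controllability function of degree at most $24^{205j}\le m$ with
$$\rho(\Theta)\le10^8\nu/j^2\le C(1+n^2/\ln^2m).$$

(ii) Take $T=1/\rho$, $S=(1+T)/2$ and $j=n$. The sum in (c) is empty. Conditions (a) and (b) hold for $\beta=e^{-kn}$, where $k$ is large enough and depends only on $\rho$. Lemma 4.1 gives degree at most $e^{205kn}$. ∎

**Remark 4.1.** The constants have not been optimized. Theorem 3.1 applies in particular when $\dot\Theta=-1$, but Lemma 4.1 gives only $\dot\Theta\le-1$. We do not know whether the upper bound in (1.4) remains true, as $m\to\infty$, for functions equal to the time of motion. By Theorem 3.2, it cannot be reached with controls of the form (1.3).

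**Example.** For $n=3$, the function of Lemma 2.3 is the positive root of
$$\Theta^6=36\Theta^4x_1^2+360\Theta^3x_1x_2+720\Theta^2x_1x_3+1260\Theta^2x_2^2+5760\,\Theta x_2x_3+7200x_3^2,$$
and the control is
$$u=-\frac{6x_1}{\Theta}-\frac{30x_2}{\Theta^2}-\frac{60x_3}{\Theta^3}.$$
The constant control $u=1$ takes the point $x=(-1,\frac12,-\frac16)$ to the origin in time 1. For this point and $\Theta=3$, the right side of the equation equals $731>3^6$. Hence $\Theta(x)>3$, and Lemma 2.3 gives $3<\rho(\Theta)\le4$.
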